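\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\img}{\mathbf{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\convd}{\overset{d}{\to}}
\newcommand{\convp}{\overset{p}{\to}}

\begin{document}

\title{Critical exponents in the central limit theorem for weakly dependent arrays on networks with common shocks}
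\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-stationary triangular arrays on arbitrary finite networks. The weak-dependence coefficient at distance $r$ is $O(\nu(r)^{-b})$, where $\nu(r)$ bounds the size of a ball, and the variance of the sum grows at least linearly. For bounded arrays, $b>1$ makes the covariances summable. We show that this does not imply a central limit theorem. It can fail for bounded, uncorrelated variables on graphs of bounded degree, for every $b<(3+\sqrt{33})/8$ under $\eta$-weak dependence and every $b<(1+\sqrt5)/2$ under $\psi$-dependence. These are the exact critical exponents among arrays that are centered and have summable cumulants conditionally on unspecified common shocks. Without that condition, we prove the central limit theorem under $\eta$-weak dependence and $m>2$ moments when $b>\max\{3/2,(m-1)/(m-2)\}$, which is optimal for $m\le4$. As an application in the common-shock class, with nondegenerate conditional variance, studentization with a wide bandwidth is valid when $b>1$ and $b>3/2$ for the two notions respectively, and these exponents cannot be lowered.
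\end{abstract}

\section{Introduction}\label{sec_intro}

Inference for spatial and network data rests on the principle that sums are asymptotically normal when dependence decays faster than neighborhoods grow. On a Euclidean lattice, neighborhoods grow polynomially. In a social or financial network they typically grow exponentially, and so do the neighborhoods generated by a generic sequence of changing matchings. Exponential decay of dependence is then no longer automatically sufficient, and the ratio of the two rates matters. Let $\nu(r)$ bound the number of sites in a ball of radius $r$, and suppose that the dependence coefficient at distance $r$ is $O(\nu(r)^{-b})$. This paper asks how large $b$ must be.

On lattices, the method of \cite{bolthausen1982} gives a central limit theorem (CLT) for bounded mixing fields when $b>1$, the range in which the coefficients are summable. \cite{jenish2009} extended it to non-stationary arrays. Many simple models are not mixing, and \cite{doukhan1999} introduced weak dependence to cover them; see also \cite{dedecker2007} and \cite{doukhan2007}. The price is a covariance bound that grows with the number of variables involved. \cite{pan2024} proved a CLT for non-stationary $\eta$-weakly dependent arrays in $\mathbb R^d$. With a single decay exponent and $m$ moments, their condition is $b>\max\{2,(m-1)/(m-2)\}$. Their dynamic network uses nearest-neighbor matchings, so that it fits into $\mathbb Z^2$.

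For general networks, \cite{kms2021} use the weaker notion of $\psi$-dependence. When balls have size comparable to $\nu(r)$, their CLT needs a radius at which balls contain $o(N^{1/2})$ of the $N$ sites and the coefficient is $o(N^{-3/2})$. This requires $b>3$. Other network limit theorems use the representation of the data in terms of independent shocks \citep{jiang2025,li2026}. These works leave open whether any loss relative to summability is real.

We show that it is. Put
\begin{equation}\label{exponents}
 b_\eta=\frac{3+\sqrt{33}}8=1.093\ldots,\qquad b_\psi=\frac{1+\sqrt5}2=1.618\ldots.
\end{equation}
Proposition \ref{prop_example} constructs bounded, identically distributed and uncorrelated variables on expanders that violate the CLT, for every $b<b_\eta$ under $\eta$-weak dependence and every $b<b_\psi$ under $\psi$-dependence. A hidden random sign changes the variance of the sum through many very small correlations at one intermediate distance. Mixed normal limits caused by common shocks are familiar \citep{andrews2005}, and so is the failure of the CLT for pairwise independent variables \citep{janson1988}. The point here is that such a shock is compatible with summable \emph{unconditional} dependence coefficients.

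Theorem \ref{thm_critical} shows that the numbers \eqref{exponents} are exact for this obstruction. Above them, the CLT holds on every network for all arrays with nondegenerate variance that are centered and have summable cumulants given some $\sigma$-field. Neither the $\sigma$-field nor the conditional dependence structure has to be known or related to the network. The class contains stable linear autoregressions on random dynamic networks, as specified in Example \ref{ex_dynamic}.

Theorem \ref{thm_general} drops the common-shock condition. It gives the CLT for $\eta$-weakly dependent arrays with $m$ moments and nondegenerate variance, on every network, when $b>\max\{3/2,(m-1)/(m-2)\}$. This is optimal for $m\le4$. For $m>4$ we do not determine the critical exponent of the unrestricted class. Our results place it between $\max\{b_\eta,(m-1)/(m-2)\}$ and $3/2$. Finally, Theorem \ref{thm_student} shows that in the common-shock class a variance estimator with an unusually wide bandwidth restores valid inference in a range where the CLT and the usual bandwidths can fail.

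Section \ref{sec_dependence} sets out the framework and the examples. Section \ref{sec_limit} states the limit theorems, Section \ref{sec_application} treats inference, and Section \ref{sec_summary} summarizes. All proofs are in Appendix \ref{sec_proofs}.

We write $|U|$ for the cardinality of a set, $\|\cdot\|_p$ for the $\mathbb L^p$ norm, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms of a matrix. The constant $\lip(f)$ refers to the $\ell^1$ distance. The letter $C$ denotes a constant that does not depend on the row $n$ and may change between occurrences. We often suppress $n$.

\section{Weakly dependent triangular arrays on networks}\label{sec_dependence}

For each $n$, let $(D_n,\rho_n)$ be a deterministic finite metric space, for instance a connected graph with its path distance. Let $N=|D_n|\to\infty$.

\begin{assumption}\label{ass_volume}
The function $\nu_n:[0,\infty)\to[1,\infty)$ is nondecreasing, $\nu_n(0)=1$, and every closed ball of radius $r$ in $D_n$ has at most $\nu_n(r)$ points.
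\end{assumption}

This assumption is in force throughout. It does not restrict the geometry, since $\nu_n(r)$ may be the size of the largest ball. We measure distance by volume and write
\[
 \nu(i,j)=\nu_n(\rho_n(i,j)),\qquad \nu(U,V)=\min_{i\in U,\,j\in V}\nu(i,j),\qquad B_i(k)=\{j:\nu(i,j)\le k\}.
\]
The $l$-th nearest site to $i$ has $\nu(i,j)\ge l$. Hence, for $k\ge1$ and $s>1$,
\begin{equation}\label{volume}
 |B_i(k)|\le k,\qquad \sum_{j\notin B_i(k)}\nu(i,j)^{-s}\le C_sk^{1-s}.
\end{equation}
We consider real, centered arrays $\{X_{i,n}:i\in D_n,\ n\ge1\}$ and put $S_n=\sum_iX_{i,n}$ and $\sigma_n^2=\var(S_n)$.

\subsection{Weak dependence}

For bounded Lipschitz functions $f$ on $\mathbb R^u$ and $g$ on $\mathbb R^v$, let
\begin{align*}
 \Psi_\eta(f,g)&=u\|g\|_\infty\lip(f)+v\|f\|_\infty\lip(g),\\
 \Psi_\psi(f,g)&=uv\,(\|f\|_\infty+\lip(f))(\|g\|_\infty+\lip(g)).
\end{align*}
The first weight is used by \cite{pan2024} and the second by \cite{kms2021}. The symbol $\bullet$ stands for either $\eta$ or $\psi$.

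\begin{definition}\label{def_dependence}
The array is $(\bullet,b)$-dependent if there is a constant $C$ such that
\[
 |\cov(f(X_U),g(X_V))|\le C\,\Psi_\bullet(f,g)\,\nu(U,V)^{-b}
\]
for all $n$, all disjoint nonempty $U,V\subset D_n$, and all bounded Lipschitz $f,g$. Here $X_U=(X_{i,n})_{i\in U}$, $u=|U|$ and $v=|V|$.
\end{definition}

On a lattice in $\mathbb R^d$, $(\eta,b)$-dependence corresponds to $\bar\eta(r)=O(r^{-bd})$. On a network with $\nu(r)=\Lambda^r$, it means $\bar\eta(r)=O(\Lambda^{-br})$.

\subsection{Common shocks and random dynamic networks}

The following is a conditional form of the cumulant condition of \cite{brillinger1975}. It does not involve the metric.

\begin{assumption}\label{ass_shock}
There are $\sigma$-fields $\cC_n$ and constants $K_2,K_3,\ldots$ such that, almost surely, $\E(X_{i,n}\mid\cC_n)=0$ and the conditional joint cumulants satisfy
\[
 \max_{i_1}\sum_{i_2,\ldots,i_p}|\kappa(X_{i_1,n},\ldots,X_{i_p,n}\mid\cC_n)|\le K_p,\qquad p\ge2.
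\]
\end{assumption}

Under this assumption we write
\[
 \Sigma_{ij}=\E(X_iX_j\mid\cC_n),\qquad \Omega_n=\frac1N\sum_{i,j}\Sigma_{ij}.
\]
Thus $0\le\Omega_n\le K_2$ and $\E\Omega_n=\sigma_n^2/N$. The covariances in Definition \ref{def_dependence} remain unconditional.

\begin{example}\label{ex_dynamic}
Consider the causal solution of
\[
 X_{i,t}=\sum_jw_{ij,t}X_{j,t-1}+\varepsilon_{i,t}.
\]
The innovations are independent and centered, with uniformly bounded moments of each order. The matrices $(w_{ij,t})$ have absolute row and column sums at most $\bar a<1$. They are independent of the innovations, and their joint law is otherwise arbitrary. Then $X_z=\sum_yM_{zy}\varepsilon_y$, where $M$ has absolute row and column sums at most $(1-\bar a)^{-1}$. Given the matrices, the joint cumulants equal $\sum_y\kappa_p(\varepsilon_y)\prod_{l\le p}M_{z_ly}$, so Assumption \ref{ass_shock} holds. This covers the centered dynamic-network model of \cite{pan2024}, also with arbitrary exogenous random matchings and regimes.
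\end{example}

\begin{example}
Assumption \ref{ass_shock} also holds if the variables are uniformly bounded and, given $\cC_n$, are centered and have a dependency graph of bounded degree. Indeed, only connected tuples have nonzero cumulants. The graph may be random and unobserved.
\end{example}

\subsection{An array on an expander with a hidden sign}\label{sec_example}

For arbitrarily large $\Delta$, there are connected $\Delta$-regular graphs on an even number $N\to\infty$ of vertices whose random-walk matrix $P$ satisfies
\begin{equation}\label{spectral}
 \|P^r-N^{-1}\one\one'\|_\op\le\gamma^{-r/2},\qquad \gamma=\Delta/4,\quad r\ge0.
\end{equation}
The non-bipartite Ramanujan graphs of \cite{lps1988} are examples. Add the perfect matching supplied by Lemma \ref{lem_network}, and let $(D_n,\rho_n)$ be the resulting graph. Assumption \ref{ass_volume} holds with $\nu(r)=\Lambda^r$, where $\Lambda=\Delta+2$.

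For $a\in(1/2,1)$, put $r_0=\lfloor a\log N/\log\Lambda\rfloor$ and
\begin{equation}\label{matrixA}
 A_{ij}=\tfrac14P^{r_0}(i,j)\,\one\{i\ne j,\ P^{r_0}(i,j)\le4\gamma^{-r_0}\}.
\end{equation}
For $a=1$, put $A_{ij}=\one\{i\ne j\}/(4N)$. Let $\xi$ be a symmetric random sign. Given $\xi$, let $Y\sim\mathcal N(0,I+\xi A)$, and define
\[
 X_{i,n}=\sin Y_i .
\]

\begin{proposition}\label{prop_example}
Let $a_\eta=2b_\eta/3$, $a_\psi=b_\psi/2$, $c_\eta=1$ and $c_\psi=3/2$. After passing to a subsequence of the graphs, the following statements hold.
\begin{enumerate}
\item[(i)] The variables are bounded, identically distributed and uncorrelated, with variance $s_0^2=e^{-1}\sinh1$. Assumption \ref{ass_shock} holds with $\cC_n=\sigma(\xi)$. For some $\tau\in(0,1)$,
\begin{equation}\label{mixture}
 \Omega_n\to s_0^2(1+\tau\xi),\qquad \sigma_n^{-1}S_n\convd\tfrac12\mathcal N(0,1-\tau)+\tfrac12\mathcal N(0,1+\tau).
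\end{equation}
\item[(ii)] If $a=a_\bullet$, $0<b<b_\bullet$ and $\Delta$ is large enough, the array is $(\bullet,b)$-dependent.
\item[(iii)] If $a=1$, $0<b<c_\bullet$ and $\Delta$ is large enough, the array is $(\bullet,b)$-dependent.
\end{enumerate}
\end{proposition}

The proof is in Section \ref{proof_example}. In the case $\bullet=\psi$ it applies to all bounded measurable functions, so the strong mixing coefficient between $X_U$ and $X_V$ is at most $Cuv\,\nu(U,V)^{-b}$.

\section{Asymptotic theory for weakly dependent arrays on networks}\label{sec_limit}

Both limit theorems use the usual nondegeneracy condition.

\begin{assumption}\label{ass_variance}
$\liminf_{n\to\infty}\sigma_n^2/N>0$.
\end{assumption}

\begin{theorem}\label{thm_critical}
Let $\bullet\in\{\eta,\psi\}$, and let $b_\bullet$ be given by \eqref{exponents}.
\begin{enumerate}
\item[(i)] If $b>b_\bullet$, every $(\bullet,b)$-dependent array satisfying Assumptions \ref{ass_shock} and \ref{ass_variance} has $\var(\Omega_n)\to0$ and $\sigma_n^{-1}S_n\convd\mathcal N(0,1)$.
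\item[(ii)] If $0<b<b_\bullet$, there is a bounded $(\bullet,b)$-dependent array on connected graphs of bounded degree that satisfies both assumptions and for which $\sigma_n^{-1}S_n$ has a non-Gaussian limit.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponents come from two estimates. Let $q_k$ be the part of $\Omega_n$ contributed by pairs with $\nu(i,j)$ of order $k\ge\sqrt N$. Separating such a pair from most of the sample gives one bound on $\var(q_k)$. Separating the two members of the pair, while estimating $q_k$ from a subsample of $\sqrt{kN}$ sites, gives another. Up to small errors, the bounds are
\[
\begin{array}{c|cc}
 &\text{pair against the sample}&\text{splitting the pair}\\\hline
 \eta& k^{3/2}N^{-b}&k^{3/4-b}N^{1/4}\\
 \psi& k^{2}N^{-b}&k^{1-b}N^{1/2}
\end{array}
\]
One of them is polynomially small at every scale exactly when $8b^2-6b-3>0$ in the first row, and $b^2-b-1>0$ in the second. The example is built at the scale $k=N^{a_\bullet}$ where the two bounds meet.
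\end{remark}

We next remove Assumption \ref{ass_shock}.

\begin{assumption}\label{ass_moment}
$\sup_n\max_{i\in D_n}\E|X_{i,n}|^m<\infty$ for some $m>2$.
\end{assumption}

\begin{theorem}\label{thm_general}
\begin{enumerate}
\item[(i)] Let the array be $(\eta,b)$-dependent and satisfy Assumptions \ref{ass_variance} and \ref{ass_moment}. If
\[
 b>\max\Bigl\{\frac32,\frac{m-1}{m-2}\Bigr\},
\]
then $\sigma_n^{-1}S_n\convd\mathcal N(0,1)$.
\item[(ii)] For every $m>2$, the conclusion can fail when $b=(m-1)/(m-2)$ and when $b<b_\eta$. In particular, the condition in (i) is optimal for $m\le4$.
\end{enumerate}
\end{theorem}

\begin{remark}
In $\mathbb R^d$, part (i) replaces the exponent $2d$ in Theorem 2 of \cite{pan2024} by $3d/2$. It uses the coefficient for all block sizes, which their examples and heredity results provide, whereas their theorem needs only $v=1$ and $u+v\le4$. Our gain comes from testing many sites at once. This is made possible by first deleting a sparse random family of balls from the sample.
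\end{remark}

\section{An application to inference for a mean}\label{sec_application}

Suppose that we observe $\mu+X_{i,n}$ with $\mu$ unknown, and put $\bar X=S_n/N$. For a bandwidth $L\ge1$, measured in volume, consider the truncated variance estimator and the $t$-statistic
\[
 \widehat\Omega_n(L)=\frac1N\sum_{\nu(i,j)\le L}(X_i-\bar X)(X_j-\bar X),\qquad
 T_n(L)=\frac{\sqrt N\,\bar X}{\widehat\Omega_n(L)^{1/2}}.
\]
Set $T_n(L)=0$ if $\widehat\Omega_n(L)\le0$. Estimators of this type were studied by \cite{conley1999} and \cite{kms2021}, with neighborhoods of $o(N^{1/2})$ points. As in \cite{andrews2005}, studentization removes a random variance provided that the estimator tracks it.

\begin{theorem}\label{thm_student}
Recall that $c_\eta=1$ and $c_\psi=3/2$. Consider $(\bullet,b)$-dependent arrays that satisfy Assumption \ref{ass_shock} and have $\prob(\Omega_n\ge c)\to1$ for some $c>0$.
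\begin{enumerate}
\item[(i)] Let $b>c_\bullet$ and $N^{c_\bullet/b+\delta}\le L=o(N)$ for some $\delta>0$. Then $\widehat\Omega_n(L)-\Omega_n\convp0$ and $T_n(L)\convd\mathcal N(0,1)$.
\item[(ii)] If $0<b<b_\bullet$, there is such an array for which $T_n(L)$ has a non-Gaussian limit for every bandwidth sequence $L\le N^{2/3}$.
\item[(iii)] If $0<b<c_\bullet$, there is such an array for which $T_n(L)$ has a non-Gaussian limit for every bandwidth sequence $L=o(N)$.
\end{enumerate}
\end{theorem}

The choice $L=N/\log N$ satisfies (i) without knowledge of $b$. In (ii), the narrow-bandwidth estimator is consistent for $\sigma_n^2/N$. Consistency for the unconditional variance is therefore not enough for valid inference.

\section{Summary}\label{sec_summary}

On networks of exponential growth, summable weak dependence does not imply asymptotic normality. In the common-shock class with nondegenerate conditional variance there are three regimes. Above $b_\bullet$ the CLT holds. Between $c_\bullet$ and $b_\bullet$ it can fail, but wide-bandwidth studentization is valid. Below $c_\bullet$ that can fail too. Without the common-shock condition, the critical exponent under $\eta$-weak dependence is $(m-1)/(m-2)$ for $2<m\le4$, and it lies in $[b_\eta,3/2]$ for bounded arrays. We have not decided whether Assumption \ref{ass_shock} can be replaced by boundedness in Theorem \ref{thm_critical}(i), or what happens at $b=b_\bullet$ and $b=c_\bullet$.

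\appendix

\section{Proofs of the lemmas, proposition, and theorems}\label{sec_proofs}

\begin{lemma}\label{lem_moment}
Under Assumption \ref{ass_shock}, let $Q$ be a linear or quadratic form in $X$, and let $\|Q\|$ be the Euclidean norm of its coefficients. For every even $p$,
\[
 \E\bigl[(Q-\E(Q\mid\cC_n))^p\mid\cC_n\bigr]\le C_p\|Q\|^p .
\]
Moreover, uniformly over the conditioning and over bounded $\lambda$,
\begin{equation}\label{condclt}
 \E\bigl(e^{\img\lambda S_n/\sqrt N}\mid\cC_n\bigr)-e^{-\lambda^2\Omega_n/2}\to0.
\end{equation}
\end{lemma}

\begin{proof}
Work conditionally on $\cC_n$. Expand the product of the $p$ factors, and express moments through cumulants. Because $X$ and $Q-\E Q$ are centered, only those partitions of the index positions remain in which every block meets at least two factors. Fix such a partition.

For a block of size $l$, select each $l$-tuple $x$ independently with probability $|\kappa(x)|/(2lK_l)$. Then discard every selected tuple that agrees with another selected tuple in some coordinate. A selected tuple is discarded with probability at most $1/2$. The remaining family $\mathcal M$ therefore satisfies $|\kappa(x)|\le4lK_l\prob(x\in\mathcal M)$, and each coordinate map is injective on $\mathcal M$.

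Do this independently for all blocks. It now suffices to bound the sum of the product of the $p$ absolute coefficients when each block ranges over its family. By injectivity, each coefficient is a function of one or two block variables with $\ell^2$ norm at most $\|Q\|$. Every block variable occurs in at least two of these functions. Sum over the variables one at a time, using $\sum_x\prod_e|g_e(x)|\le\prod_e\|g_e\|_{\ell^2}$ for two or more factors, as in \cite{finner1992}. The result is at most $\|Q\|^p$.

For \eqref{condclt}, note that $\Omega_n$ is bounded and that the conditional cumulants of $S_n/\sqrt N$ of order $l\ge3$ are at most $K_lN^{1-l/2}$ in absolute value. The method of moments, applied along subsequences, gives the claim.
\end{proof}

A \emph{design} is a random element $\omega$ independent of the array and of $\cC_n$. For a number $y$ between two fixed powers of $N$, write $W\prec y$ if $\|W\|_p\le C_{p,\epsilon}N^\epsilon y$ for all $p<\infty$ and $\epsilon>0$. A linear or quadratic form $F$, with coefficients depending on $\omega$, has \emph{size} $s$ and \emph{slope} $\ell$ if $F(X)\prec s$ and $\partial_jF(X)\prec\ell$ uniformly in $j$. A product of at most three such forms is assigned size $\prod_es_e$ and slope $\sum_e\ell_e\prod_{e'\ne e}s_{e'}$.

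\begin{lemma}\label{lem_test}
Let the array be $(\bullet,b)$-dependent. Let $F$ and $G$ be such products, involving only sites in disjoint sets $U$ and $V$ that may depend on $\omega$. Suppose that $|U|\prec u$, $|V|\prec v$ and $\nu(U,V)\ge k$, where $1\le k\le N$. Then
\[
 \E|\cov(F,G\mid\omega)|\prec
 \begin{cases}
 k^{-b}(u\,\ell_Fs_G+v\,s_F\ell_G),&\bullet=\eta,\\
 k^{-b}\,uv\,(s_F+\ell_F)(s_G+\ell_G),&\bullet=\psi.
 \end{cases}
\]
\end{lemma}

\begin{proof}
Fix $\omega$ and one factor, of size $s$ and slope $\ell$. Its partial derivatives are affine. Hence the set on which they are all bounded by $N^\epsilon\ell$ is convex, and the factor is $N^\epsilon\ell$-Lipschitz there. Extend it from that set with the same Lipschitz constant by McShane's formula, and clip the extension at $\pm N^\epsilon s$. If the set is empty, use the zero function.

By Markov's inequality, the modified factor equals the original one outside an event whose probability is smaller than every power of $N$. By H\"older's inequality, modifying all factors changes the expected covariance by an error of the same kind. Definition \ref{def_dependence} applied to the modified products gives the result.
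\end{proof}

\begin{lemma}\label{lem_four}
Let the array be $(\eta,b)$-dependent with $1<b<2$ and $|X_i|\le1$. Let $w$ be a symmetric matrix supported on $T\times T$, with entries in $[0,1]$ and row sums at most $k$, where $k\ge1$. Then
\[
 \sum_{j,j',l,l'}w_{jj'}w_{ll'}\,|\cov(X_jX_{j'},X_lX_{l'})|\le C|T|k^{3-b}.
\]
\end{lemma}

\begin{proof}
The covariance is a fourth cumulant plus two products of covariances. By \eqref{volume}, the products contribute at most $C|T|k$.

For a quadruple, let $K_*$ be the least $K\ge1$ such that joining its pairs with $\nu\le K$ gives a connected graph. Unless all four sites coincide, the quadruple splits into two groups separated by $K_*$. Every mixed moment factorizes across this split up to $O(K_*^{-b})$, so the cumulant is $O(K_*^{-b})$.

At most $C|T|K^3$ quadruples in $T$ have $K_*\le K$. Their total weight is also at most $C|T|Kk^2$, because some site of $\{l,l'\}$ lies in $B_j(K)\cup B_{j'}(K)$. Summing $|T|K^{1-b}\min(K,k)^2$ over dyadic $K$ finishes the proof.
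\end{proof}

\begin{lemma}\label{lem_gauss}
Let $A$ be symmetric with $\|A\|_\op\le1/4$, let $\xi$ be a symmetric sign, and let $Y\sim\mathcal N(0,I+\xi A)$ given $\xi$. For disjoint $U,V$, put
\[
 d_U=\|A_{UU}\|_\HS,\qquad h_U=\min(1,d_U),\qquad c=\|A_{UV}\|_\op,
\]
and define $d_V,h_V$ likewise. For bounded measurable $f,g$,
\begin{align}
 |\cov(f(Y_U),g(Y_V))|&\le C\|f\|_\infty\|g\|_\infty\{h_Uh_V+c(h_U+h_V)+c^2\},\label{gauss1}\\
 |\cov(f(Y_U),g(Y_V))|&\le C\|f\|_\infty\sqrt v\,\lip(g)\{h_Ud_V+c(h_U+h_V)+c^2\},\label{gauss2}
\end{align}
where $g$ is Lipschitz in \eqref{gauss2} and $C$ is absolute.
\end{lemma}

\begin{proof}
Take $\|f\|_\infty=1$, and let the subscript $\pm$ denote conditioning on $\xi=\pm1$. Then
\begin{equation}\label{total}
 \cov(f,g)=\tfrac14(\E_+f-\E_-f)(\E_+g-\E_-g)+\tfrac12\{\cov_+(f,g)+\cov_-(f,g)\}.
\end{equation}
The matrices $I\pm A_{UU}$ have spectrum in $[3/4,5/4]$. By the Gaussian relative entropy formula, the Hellinger distance between the two laws of $Y_U$ is at most $Ch_U$. Hence $|\E_+f-\E_-f|\le Ch_U$.

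Let $\alpha_\pm=(I\pm A_{UU})^{-1}\E_\pm(Y_Uf)$ be the coefficient vector of the linear projection of $f$. Define $\beta_\pm$ in the same way for $g$. Then $|\alpha_\pm|\le C$. For a unit vector $e$, the Cauchy--Schwarz inequality and the Hellinger bound give $|(\E_+-\E_-)(e'Y_Uf)|\le Ch_U$. The two inverse matrices differ by at most $Ch_U$ in operator norm. Thus $|\alpha_+-\alpha_-|\le Ch_U$.

Given $\xi$, the canonical correlations of $Y_U$ and $Y_V$ are at most $4c/3\le1/3$. In canonical coordinates, Mehler's formula shows that Hermite components of different degrees are uncorrelated, and that components of degree $l$ have correlation at most $(4c/3)^l$. Therefore
\[
 |\cov_\pm(f,g)\mp\alpha_\pm'A_{UV}\beta_\pm|\le Cc^2\var_\pm(g)^{1/2}.
\]
The linear terms have opposite signs, so the second term in \eqref{total} is bounded by
\[
 C\bigl\{ch_U|\beta_+|+c|\beta_+-\beta_-|+c^2\max\nolimits_\pm\var_\pm(g)^{1/2}\bigr\}.
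\]
Applying the estimates for $f$ to $g$ gives \eqref{gauss1}.

If $g$ is Lipschitz, then $|\nabla g|\le L_g:=\sqrt v\,\lip(g)$. Gaussian integration by parts gives $\beta_\pm=\E_\pm\nabla g$, so $|\beta_\pm|\le L_g$ and $|\beta_+-\beta_-|\le CL_gh_V$. The Gaussian Poincar\'e inequality gives $\var_\pm(g)\le CL_g^2$. Finally, coupling the two laws through one standard Gaussian vector gives
\[
 |\E_+g-\E_-g|\le L_g\|(I+A_{VV})^{1/2}-(I-A_{VV})^{1/2}\|_\HS\le CL_gd_V.
\]
This proves \eqref{gauss2}.
\end{proof}

The next lemma combines the spectral expansion bound of \cite{tanner1984} with the device of adding a random matching \citep{bollobas1988}.

\begin{lemma}\label{lem_network}
Let a regular graph satisfy \eqref{spectral} with $\gamma>1$, and let $N$ be even and large. One can add a perfect matching so that, for all disjoint nonempty $U,V$,
\[
 \min(|U|,|V|)\,\gamma^{\rho(U,V)}\le\gamma^3N\log^2N.
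\]
\end{lemma}

\begin{proof}
Passing to subsets does not decrease the distance, so assume $|U|=|V|=w$. Put $r=\rho(U,V)$. Since $\one_U'P^{r-1}\one_V=0$, \eqref{spectral} gives $w^2\gamma^{r-1}\le N^2$. This settles the case $w>N/\log^2N$.

For smaller $w$, let $s$ be the least integer with $w\gamma^{2s}\ge N\log^2N$. By Cauchy--Schwarz, the $s$-neighborhood of $U$ in the original graph has at least
\[
 \frac{w^2}{|P^s\one_U|^2}\ge\frac{w^2}{w^2/N+w\gamma^{-s}}\ge z:=\tfrac12\min(N,w\gamma^s)
\]
points. The same holds for $V$, and $z^2/N\ge\frac14w\log^2N$.

Suppose that the two neighborhoods are disjoint. Choose the matching uniformly at random, and expose the partners of the vertices of the first neighborhood one at a time. There are at least $z/2$ exposures. Until the first success, each one hits the second neighborhood with probability at least $z/N$. So no edge joins them with probability at most $\exp(-w\log^2N/8)$.

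A union bound over $w$ and the at most $N^{2w}$ pairs shows that some matching gives $r\le2s+1$ for all pairs. By minimality of $s$, we have $w\gamma^{2s+1}\le\gamma^3N\log^2N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_example}}\label{proof_example}

\emph{Part (i).} Let $a<1$. By \eqref{spectral}, $\sum_jP^{r_0}(i,j)^2\le N^{-1}+\gamma^{-r_0}\le2\gamma^{-r_0}$. Entries above $4\gamma^{-r_0}$ therefore carry at most half of each row. For large $N$ the row sums of $A$ lie in $[1/10,1/4]$, and the same is true when $a=1$. In particular $\|A\|_\op\le1/4$.

Put $R=I+\xi A$. Given $\xi$, each $Y_i$ is standard normal, $X_i$ is centered, and $\Sigma_{ij}=e^{-1}\sinh R_{ij}$. For $i\ne j$ this is odd in $\xi$, so the variables are uncorrelated. For signs $s_1,\ldots,s_p$, the conditional joint cumulant of $e^{\img s_1Y_{i_1}},\ldots,e^{\img s_pY_{i_p}}$ equals
\[
 e^{-p/2}\sum_{\mathcal G}\prod_{\{l,l'\}\in\mathcal G}\bigl(e^{-s_ls_{l'}R_{i_li_{l'}}}-1\bigr),
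\]
where $\mathcal G$ ranges over the connected graphs on $\{1,\ldots,p\}$. Keep a spanning tree of each $\mathcal G$, and use $\sum_j|R_{ij}|\le5/4$. This verifies Assumption \ref{ass_shock}.

Finally, $\Omega_n=s_0^2+\xi e^{-1}N^{-1}\sum_{i,j}\sinh A_{ij}$, and $N^{-1}\sum_{i,j}\sinh A_{ij}\in[1/10,1/3]$. Pass to a convergent subsequence and apply \eqref{condclt} to obtain \eqref{mixture}.

\medskip\noindent\emph{Part (ii).} We may assume $b\ge1$. Define $\epsilon$ by $\gamma=\Lambda^{1-\epsilon}$, so that $\epsilon\to0$ as $\Delta\to\infty$. Write $x\preceq y$ if $x\le C_\Delta N^{C\epsilon}y$ with $C$ absolute.

Put $k=N^a$ and $K=\nu(U,V)$. By symmetry assume $u\le v$. Lemma \ref{lem_network} gives
\begin{equation}\label{smallside}
 u\preceq N/K,\qquad K\preceq N.
\end{equation}
We have $0\le A_{ij}\preceq1/k$ and $A_{ij}\le P^{r_0}(i,j)$, and the row sums are at most one. With \eqref{spectral}, and in the notation of Lemma \ref{lem_gauss}, this yields
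\begin{align}
 d_V^2&\preceq\min\Bigl\{\frac{v^2}{k^2},\ \frac vk,\ \frac{v^2}{kN}+\frac v{k^{3/2}}\Bigr\},\label{dbound}\\
 c&\preceq\min\Bigl\{\frac{\sqrt{u\min(v,k)}}k,\ \frac1{\sqrt k}+\frac{\sqrt{uv}}N\Bigr\}.\label{cbound}
\end{align}
The bound \eqref{dbound} also holds for $U$ with $u$ in place of $v$. Consequently
\[
 h_U+h_V\preceq h:=\min\{1,\ v(kN)^{-1/2}+v^{1/2}k^{-3/4}\}.
\]
If $K>k$, then $\rho(U,V)>r_0$ and $c=0$. Composition with the sine increases neither supremum norms nor Lipschitz constants, so Lemma \ref{lem_gauss} applies to $X$.

Let $\bullet=\psi$. By \eqref{gauss1}, we must bound $\{h_Uh_V+ch+c^2\}/(uv)$. The first and third terms are $\preceq k^{-2}$. For the second,
\[
 \frac{ch}{uv}\preceq\frac{\sqrt{\min(v,k)}}k\Bigl(\frac1{\sqrt{kN}}+\frac1{k^{3/4}\sqrt v}\Bigr)\le\frac1{k\sqrt N}+k^{-7/4}.
\]
The choice of $a_\psi$ gives $k^2=N^{b_\psi}$ and $k\sqrt N=k^{b_\psi}$. Also $b_\psi<7/4$. Hence
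\[
 \frac{|\cov(f,g)|}{\Psi_\psi(f,g)}\preceq N^{-b_\psi}+\one\{K\le k\}k^{-b_\psi}\preceq K^{-b}k^{b-b_\psi}.
\]
For large $\Delta$, the factor $k^{b-b_\psi}$ absorbs $N^{C\epsilon}$.

Let $\bullet=\eta$. By \eqref{gauss2}, we must bound $v^{-1/2}\{h_Ud_V+ch+c^2\}$. Since $k\ge\sqrt N$, we have $h/\sqrt v\le(kN)^{-1/4}+k^{-3/4}\le2(kN)^{-1/4}$. From \eqref{smallside}--\eqref{cbound},
\begin{align*}
 \frac{h_Ud_V}{\sqrt v}&\preceq\frac u{k^{3/2}}\preceq\frac N{Kk^{3/2}},\\
 \frac{ch}{\sqrt v}&\preceq k^{-3/4}N^{-1/4}+\frac{\sqrt u}N,\\
 \frac{c^2}{\sqrt v}&\preceq\frac{\min(v^2/k^2,1/k)}{\sqrt v}+\frac{u\sqrt v}{N^2}\le k^{-5/4}+\frac{\sqrt u}N.
\end{align*}
The choice of $a_\eta$ gives $k^{3/2}=N^{b_\eta}$ and $k^{3/4}N^{1/4}=k^{b_\eta}$. Also $b_\eta<5/4$ and $\sqrt u/N\preceq(NK)^{-1/2}$. The last two displayed terms occur only if $K\le k$. Therefore
\[
 \frac{|\cov(f,g)|}{\Psi_\eta(f,g)}\preceq K^{-b}\bigl\{N^{b-b_\eta}+k^{b-b_\eta}+k^{b-1/2}N^{-1/2}\bigr\}.
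\]
Since $a_\eta(b_\eta-1/2)<0.44$, each term in braces is a negative power of $N$. Taking $\Delta$ large proves (ii).

\medskip\noindent\emph{Part (iii).} Now $d_U\le u/N$, $d_V\le v/N$ and $c\le\sqrt{uv}/N$. For $u\le v$, both braces in Lemma \ref{lem_gauss} are at most $Cu^{1/2}v^{3/2}/N^2$. So $|\cov(f,g)|/\Psi_\psi\le CN^{-3/2}$, and $|\cov(f,g)|/\Psi_\eta\le C\sqrt u/N\preceq(NK)^{-1/2}$. We may assume $b\ge1/2$. By \eqref{smallside}, both bounds are then $\preceq K^{-b}N^{b-c_\bullet}$, which suffices for large $\Delta$. \qed

\subsection{Proof of Theorem \ref{thm_critical}}

Part (ii) follows from Proposition \ref{prop_example}. For (i), by \eqref{condclt} and Assumption \ref{ass_variance} it suffices to show that $\var(\Omega_n)\to0$.

For $0\le k<k'\le\infty$, put
\[
 J_{ij}=\one\{k<\nu(i,j)\le k'\},\qquad q=q(k,k')=\frac1N\sum_{i,j}J_{ij}\Sigma_{ij}.
\]
When $1\le k'\le N$ and $T\subset D_n$, let
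\[
 H_T=\frac1N\sum_{l,l'\notin T}J_{ll'}X_lX_{l'}.
\]
Then $\E(H_T\mid\cC_n)=q+O(|T|/N)$. By Lemma \ref{lem_moment}, $H_T$ has size $1$ and slope $\sqrt{k'}/N$.

The conditional moment of $X_iX_jX_lX_{l'}$ is $\Sigma_{ij}\Sigma_{ll'}+\Sigma_{il}\Sigma_{jl'}+\Sigma_{il'}\Sigma_{jl}$ plus a fourth cumulant. Each row of $J$ has at most $k'$ ones. So Assumption \ref{ass_shock} gives, for every $i$ and arbitrary sets $T_j$,
\begin{equation}\label{identity}
 \sum_j\bigl|\E(X_iX_jH_{T_j}\mid\cC_n)-\Sigma_{ij}q\bigr|\le C\,\frac{k'+\max_j|T_j|}N.
\end{equation}
The following three claims hold for every $b>0$ and $\epsilon>0$.

\begin{claim}\label{clm_near}
Let $e_\eta=3/2$ and $e_\psi=2$. For $1\le k\le L\le N$,
\[
 \var q(0,k)\le CN^\epsilon k^{e_\bullet}L^{-b}+CL/N.
\]
\end{claim}

\begin{proof}
Take $T_{ij}=B_i(L)\cup B_j(L)$. By \eqref{identity},
\[
 \var q=\frac1N\sum_{i,j}J_{ij}\cov(\Sigma_{ij},q)=\frac1N\sum_{i,j}J_{ij}\cov(X_iX_j,H_{T_{ij}})+O(L/N).
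\]
For $\eta$, Lemma \ref{lem_test} with $u=2$ and $v=N$ shows that each covariance on the right is $\prec\sqrt k\,L^{-b}$. For $\psi$, apply the lemma to each monomial of $H_{T_{ij}}$ separately, which gives $\prec kL^{-b}$. At most $Nk$ pairs have $J_{ij}=1$.
\end{proof}

\begin{claim}\label{clm_middle}
For $\sqrt N\le k<k'\le\min(2k,N)$,
\[
 \E q(k,k')^2\le C\sqrt{k/N}+CN^\epsilon\times
 \begin{cases}k^{3/4-b}N^{1/4},&\bullet=\eta,\\ k^{1-b}N^{1/2},&\bullet=\psi.\end{cases}
\]
\end{claim}

\begin{proof}
Put $p=\sqrt{k/N}$ and $v=pN=\sqrt{kN}$. Let $u=\lceil v/k\rceil$ for $\eta$, and $u=1$ for $\psi$. In both cases $uk\le2v$. The design consists of uniform sites $i_1,\ldots,i_u$, symmetric signs $s_1,\ldots,s_u$, and a set $\Gamma$ that contains each site with probability $p$. All these choices are independent. Put $T=\bigcup_eB_{i_e}(k)$ and
\[
 F=\sum_es_eX_{i_e},\qquad G=\sum_es_e\sum_{j\notin T}J_{i_ej}X_j,\qquad
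 H=\frac1{p^2N}\sum_{l,l'\in\Gamma\setminus T}J_{ll'}X_lX_{l'}.
\]

We first compute $\E(FGH)$. Since $J$ has zero diagonal, averaging over $\Gamma$ turns $H$ into $H_T$. Averaging over the signs then gives
\[
 \frac1u\E(FGH)=\E\sum_{j\notin T}J_{i_1j}X_{i_1}X_jH_T.
\]
We have $|T|\le uk$. If $J_{i_1j}=1$, then $j\notin B_{i_1}(k)$, so $\prob(j\in T\mid i_1)\le uk/N$. By \eqref{identity},
\begin{equation}\label{FGH}
 \frac1u\E(FGH)=\E q^2+O(uk/N)=\E q^2+O(\sqrt{k/N}).
\end{equation}

Next we bound sizes and slopes by Lemma \ref{lem_moment}. Each coefficient of $F$ or $G$ is dominated by a binomial variable with bounded mean. Hence both forms have slope $1$, and their sizes are $\sqrt u$ and $\sqrt{uk}$.

For $H$, note that $p^2N=k$ and $pk\ge1$. Binomial moment bounds give $|\Gamma|\prec v$ and $\sum_{l'\in\Gamma}J_{ll'}\prec pk$. So $H$ has slope $\sqrt{pk}/k=v^{-1/2}$, and
\[
 H-\E(H\mid\cC_n,\omega)\prec\sqrt{vpk}/k=1.
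\]
Furthermore,
\[
 |\E(H\mid\cC_n,\omega)|\le\frac1k\sum_{l\ne l'}|\Sigma_{ll'}|\one\{l,l'\in\Gamma\}.
\]
Given $\cC_n$, the right side has mean at most $K_2$. Its fluctuation is a linear plus a quadratic form in the independent centered indicators, with coefficient norm $O(\sqrt N/k)=O(1)$. By Lemma \ref{lem_moment}, applied to those indicators, it is $\prec1$. Thus $H$ has size $1$.

It follows that $GH$ has size $\sqrt{uk}$ and slope $1+\sqrt{uk/v}\le3$. It involves $\prec v$ sites, all outside $T$. Since $\E(F\mid\omega)=0$, Lemma \ref{lem_test} gives
\[
 \frac1u|\E(FGH)|\prec
 \begin{cases}
 k^{-b}(\sqrt{uk}+v/\sqrt u)\le Ck^{-b}\sqrt{kv},&\bullet=\eta,\\
 k^{-b}v\sqrt k,&\bullet=\psi.
 \end{cases}
\]
Together with \eqref{FGH}, this is the claim.
\end{proof}

\begin{claim}\label{clm_far}
For $1\le L\le N$, we have $\E q(L,\infty)^2\le CN^{c_\bullet+\epsilon}L^{-b}+CL/N$.
\end{claim}

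\begin{proof}
Let $S^i=\sum_{j\notin B_i(L)}X_j$, and let $H_T$ be the form associated with $q(0,L)$. By \eqref{identity},
\[
 \frac1N\sum_i\E\bigl(X_iS^iH_{B_i(L)}\bigr)=\E\{q(L,\infty)q(0,L)\}+O(L/N).
\]
The same moment formula and $\var(S^i\mid\cC_n)=N\Omega_n+O(L)$ give
\[
 \frac1N\sum_i\E\bigl(X_i(S^i)^3/N\bigr)=3\,\E\{q(L,\infty)\Omega_n\}+O(L/N).
\]
Both $S^iH_{B_i(L)}$ and $(S^i)^3/N$ have size $\sqrt N$ and slope $O(1)$. By Lemma \ref{lem_test} with $u=1$ and $v=N$, both left sides are $\prec N^{c_\bullet}L^{-b}$. Now use $q(L,\infty)=\Omega_n-q(0,L)$.
\end{proof}

Let $b>b_\bullet$. Put $k_*=N^{a_\bullet}$ and $L=N^{1-\delta}$, where $\delta>0$ is so small that $L>k_*$ and $b(1-\delta)>b_\bullet$. Write $\Omega_n$ as the sum of $q(0,k_*)$, of $q(L,\infty)$, and of $O(\log N)$ terms $q(k,k')$ with $k_*\le k<k'\le\min(2k,L)$.

Since $k_*^{e_\bullet}=N^{b_\bullet}$ and $c_\bullet<b_\bullet$, Claims \ref{clm_near} and \ref{clm_far} show that the variances of the first two terms vanish. By the definition of $a_\bullet$, the bound in Claim \ref{clm_middle} is at most $CN^{-\delta/2}+CN^\epsilon k_*^{b_\bullet-b}$. For small $\epsilon$ this decays polynomially. Minkowski's inequality gives $\var(\Omega_n)\to0$. \qed

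\subsection{Proof of Theorem \ref{thm_general}}

\emph{Reduction to bounded variables.} Clip each variable at $\pm M_0$. The clipped part and the remainder are $1$-Lipschitz functions of $X_i$, so both are $(\eta,b)$-dependent. Lemma A.1 of \cite{pan2024} bounds a covariance by a constant times the $\eta$-coefficient to the power $(m-2)/(m-1)$, when the $m$-th moments are bounded. The remainders therefore have covariances at most
\[
 C\min\{M_0^{2-m},\ \nu(i,j)^{-b(m-2)/(m-1)}\}.
\]
By \eqref{volume}, the variance of their sum divided by $N$ tends to zero as $M_0\to\infty$, uniformly in $n$. Likewise $\sigma_n^2\le CN$.

It thus suffices to treat centered variables with $|X_i|\le1$, and to prove without Assumption \ref{ass_variance} that
\begin{equation}\label{target}
 \E e^{\img\lambda S_n/\sqrt N}-e^{-\lambda^2\sigma_n^2/(2N)}\to0
\end{equation}
uniformly for bounded $\lambda$. We may assume $3/2<b<2$. Write $t=\lambda/\sqrt N$ and $S(T)=\sum_{j\in T}X_j$. Note that $\E S(T)^2\le C|T|$.

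\medskip\noindent\emph{Random deletion of balls.} Fix $\delta>0$ with $3\delta<(b-3/2)(1/2-\delta)$. Let $k_0=N^{1/2-\delta}$, let $\mathcal K$ be the set of numbers $2^lk_0\le N^{2/3}$ with $l\ge0$, and let $k_1=2\max\mathcal K$. For $k\in\mathcal K$, let $\Pi_k$ contain each site with probability $p_k=N^{-\delta}/k$. All these choices are independent, and they form the design $\omega$. Put
\[
 Z=D_n\setminus\bigcup_{k\in\mathcal K}\bigcup_{i\in\Pi_k}B_i(k),\qquad \varphi(\lambda)=\E e^{\img tS(Z)}.
\]
Since $\E|D_n\setminus Z|\le CN^{1-\delta}\log N$, it suffices to prove \eqref{target} for $\varphi$.

Let $E_i(k)=e^{\img tS(Z\setminus B_i(k))}$. Following the Stein--Bolthausen method, with intermediate shells, we write
\begin{equation}\label{stein}
 \varphi'(\lambda)=\frac{\img}{\sqrt N}\E\sum_{i\in Z}X_i\Bigl\{\bigl[e^{\img tS(Z)}-E_i(k_0)\bigr]+\sum_{k\in\mathcal K}\bigl[E_i(k)-E_i(2k)\bigr]+E_i(k_1)\Bigr\}.
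\end{equation}
By Definition \ref{def_dependence}, the last term contributes $O(Nk_1^{-b})=o(1)$.

By Taylor's formula, the first term contributes $-\lambda\E(e^{\img tS(Z)}Q)+O(k_0/\sqrt N)$, where
\[
 Q=\frac1N\sum_{i\in Z}X_iS(Z\cap B_i(k_0)).
\]
Lemma \ref{lem_four} gives $\var(Q\mid\omega)\le Ck_0^{3-b}/N$. By \eqref{volume},
\[
 |\E(Q\mid\omega)-\sigma_n^2/N|\le C|D_n\setminus Z|/N+Ck_0^{1-b}.
\]
So the first term contributes $-\lambda(\sigma_n^2/N)\varphi(\lambda)+o(1)$.

\begin{claim}\label{clm_shell}
Each $k\in\mathcal K$ contributes at most $CN^{3\delta}k^{3/2-b}\log^2N$ in absolute value to \eqref{stein}.
\end{claim}

\begin{proof}
Let $Z^i$ be defined as $Z$, with $\Pi_k\setminus\{i\}$ in place of $\Pi_k$. It is independent of the event $\{i\in\Pi_k\}$. On that event $Z=Z^i\setminus B_i(k)$, and off it $Z=Z^i$. The $i$-th summand of the $k$-th shell is
\[
 \one\{i\notin\Pi_k\}\,\one\{i\in Z^i\}\,X_i\bigl[e^{\img tS(Z^i\setminus B_i(k))}-e^{\img tS(Z^i\setminus B_i(2k))}\bigr].
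\]
In expectation, the first indicator may be replaced by $\one\{i\in\Pi_k\}(1-p_k)/p_k$. This is the discrete Mecke formula. The contribution of the shell is therefore bounded by
\begin{equation}\label{mecke}
 \frac1{p_k\sqrt N}\Bigl|\E\Bigl[e^{\img tS(Z)}\sum_{i\in U}X_i\bigl(1-e^{-\img tR_i}\bigr)\Bigr]\Bigr|,
\end{equation}
where $U=\{i\in\Pi_k:i\in Z^i\}$ and $R_i=S(Z\cap B_i(2k))$. Note that $\nu(U,Z)>k$.

Put $u=N/k$ and $\ell=\log N$. Call a quantity negligible if it is smaller than every power of $N$. By binomial tail bounds, outside a negligible set of designs we have $|U|\le u$, and each site lies in at most $\ell$ of the balls $B_i(2k)$ with $i\in U$. We restrict to such designs.

Let $\Xi=t^2\sum_{i\in U}R_i^2$, so that $\E(\Xi\mid\omega)\le C$. To bound its conditional variance, take absolute values of the covariances and enlarge $U$ to $\Pi_k$ and $Z$ to $D_n$. For distinct centers, apply Lemma \ref{lem_four} with $w_{jj'}=|B_j(2k)\cap B_{j'}(2k)|/(2k)$. For equal centers, apply it with $w=1$ on $B_i(2k)\times B_i(2k)$. This gives
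\begin{equation}\label{varXi}
 \E\var(\Xi\mid\omega)\le Ct^4\bigl(p_k^2Nk^{5-b}+p_kNk^{4-b}\bigr)\le Ck^{3-b}/N.
\end{equation}

Take new independent symmetric signs $s_i$, and put
\[
 F=\sum_{i\in U}s_iX_i,\qquad G=\sum_{i\in U}s_i\bigl(1-e^{-\img tR_i}\bigr).
\]
The sum in \eqref{mecke} is $\E_s(FG)$, where $\E_s$ averages over the signs. Let $M=N^{2\delta}k/\sqrt N\ge N^\delta$. Let $\widetilde F$ and $\widetilde G$ be the projections of $F$ and $G$ onto the discs of radii $\ell\sqrt u$ and $\ell M$ about the origin.

By Hoeffding's inequality, $\E_s|F-\widetilde F|$ is negligible, and so is $\E_s|FG-\widetilde F\widetilde G|$ on $\{\Xi\le M^2\}$. On the complement, $\E_s|FG-\widetilde F\widetilde G|\le2\sqrt{u\Xi}$. For large $N$,
\[
 \sqrt\Xi\,\one\{\Xi>M^2\}\le4M^{-3}\bigl(\Xi-\E(\Xi\mid\omega)\bigr)^2 .
\]
By \eqref{varXi}, replacing $FG$ with $\widetilde F\widetilde G$ costs at most $C\sqrt u\,k^{3-b}/(NM^3)$ in expectation.

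Now fix the design and the signs. The function $\widetilde F$ of $X_U$ is $1$-Lipschitz and bounded by $\ell\sqrt u$. The function $\widetilde Ge^{\img tS(Z)}$ of $X_Z$ is bounded by $\ell M$ and has Lipschitz constant at most $|t|(\ell+\ell M)$. By Definition \ref{def_dependence}, their covariance is at most $C\ell^2M\sqrt{uN}\,k^{-b}$ in absolute value. Since $F$ is centered, the product of their means is negligible on average over the signs.

Thus \eqref{mecke} is at most
\[
 CN^\delta\sqrt k\,\Bigl\{\ell^2M\sqrt N\,k^{-b}+\frac{k^{3-b}}{NM^3}\Bigr\}\le CN^{3\delta}\ell^2k^{3/2-b},
\]
where we used $k^2/N\le M^2$.
\end{proof}

There are $O(\log N)$ shells, and by the choice of $\delta$ their total contribution is $o(1)$. Hence $\varphi'(\lambda)=-\lambda(\sigma_n^2/N)\varphi(\lambda)+o(1)$, uniformly for bounded $\lambda$. Integrating from $\varphi(0)=1$ proves \eqref{target} and part (i).

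\medskip\noindent\emph{Part (ii).} Proposition \ref{prop_example} covers $b<b_\eta$. For $b=(m-1)/(m-2)$ we use the familiar mechanism of rare large blocks. Take the path with $N=L\lceil L^{m/(m-2)}\rceil$ vertices, where $L\to\infty$, and let $\nu(r)=2r+1$. Split it into blocks of length $L$.

Independently in each block, let all $X_i$ share one value. This value is $\pm\sqrt N/L$ with probability $L/(2N)$ each, and is zero otherwise. Then
\[
 \sigma_n^2=N,\qquad \E|X_i|^m=N^{m/2-1}L^{1-m}\le C,\qquad \E|X_i|=N^{-1/2}\le L^{-b}.
\]
Sets at distance at least $L$ are independent. For all other sets,
\[
 |\cov(f,g)|\le2\|g\|_\infty\E|f(X_U)-f(0)|\le2\Psi_\eta(f,g)L^{-b}.
\]
So the array is $(\eta,b)$-dependent. However, $S_n/\sqrt N$ converges to the difference of two independent Poisson variables with mean $1/2$. \qed

\subsection{Proof of Theorem \ref{thm_student}}

Let $L=o(N)$. By Lemma \ref{lem_moment}, $\bar X=O_p(N^{-1/2})$ and $N^{-1}\sum_i|B_i(L)|X_i=O_p(L/\sqrt N)$. Centering at $\bar X$ therefore changes the estimator by $O_p(L/N)$. The same lemma, applied to the uncentered quadratic form, gives
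\begin{equation}\label{hac}
 \widehat\Omega_n(L)=q(0,L)+O_p(\sqrt{L/N}).
\end{equation}

In (i), Claim \ref{clm_far} gives $q(L,\infty)\convp0$, so $\widehat\Omega_n(L)-\Omega_n\convp0$. By \eqref{condclt} and the lower bound on $\Omega_n$, we have $S_n/\sqrt{N\Omega_n}\convd\mathcal N(0,1)$. Slutsky's theorem completes the proof of (i).

For (ii) and (iii), use the arrays in parts (ii) and (iii) of Proposition \ref{prop_example}. They satisfy
\[
 |q(0,L)-s_0^2|\le CL\max_{i,j}A_{ij}.
\]
In (ii), $\max A_{ij}\preceq N^{-a_\bullet}$ and $a_\bullet>0.72$. For large $\Delta$, the right side therefore vanishes whenever $L\le N^{2/3}$. In (iii), it is $O(L/N)$. In both cases \eqref{hac} gives $\widehat\Omega_n(L)\convp s_0^2=\sigma_n^2/N$. Hence $T_n(L)$ has the non-Gaussian limit in \eqref{mixture}. \qed

\end{document}
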